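# A Sharp Variance Threshold for the Curse of Depth in Lipschitz Pre-LN Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2025) attribute the redundancy of deep Transformer layers to variance growth under Pre-Layer Normalization (Pre-LN). We determine how much redundancy a given rate of growth forces. We consider networks with bounded, 1-Lipschitz branches whose variance stays above a regular profile. We fix the sequence length and a small output error, let the width exceed the depth $L$, and count the layers that pruning with rescaling must keep in the worst case.

If the variance floor at layer $\ell$ is asymptotic to $(\ell/(\kappa\ln\ell))^2$, the fraction that must be kept tends to exactly $e^{-1/(2\kappa)}$. For profiles of larger order, every network can be pruned to $o(L)$ layers. For profiles of smaller order, some networks need $(1-o(1))L$ layers, and some ReLU networks of width $d$ need $\Omega(Ld^2)$ bits under any compression scheme. Under LayerNorm Scaling the threshold falls to $\ell/\ln^2\ell$. In particular, a linear variance floor $4\rho^2\ell$ with $0<\rho<1$ leaves $\Theta(L^{1-\rho})$ necessary layers in the worst case.

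## 1 Introduction

Many deep layers of a language model can be deleted at little cost (Gromov et al., 2024). Sun et al. (2025) call this the *Curse of Depth*. In their account, the variance $\sigma_\ell^2$ of the residual stream grows with $\ell$ and pushes the Jacobian of each deep layer toward the identity. Their Theorem 3.3 bounds the end-to-end Jacobian by a constant when the variance grows exponentially. They regard linear growth as the desirable case, and they propose LayerNorm Scaling (LNS), which divides the output of the $\ell$-th normalization by $\sqrt\ell$.

A Jacobian bound does not say how many layers can be removed, and it leaves open the range between linear and exponential growth. We give a worst-case count with matching bounds. The statements below assume bounded Lipschitz branches, a regular variance profile (Assumption 2.1), fixed sequence length, small fixed error, and width greater than depth.

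**Counting the Necessary Layers.** Let $G_m$ be the product of the Jacobian bounds of the layers after $m$, divided by the growth of $\sigma_\ell$ across those layers. Up to constants, the number of necessary layers is the index $m$ at which $G_m$ crosses $\varepsilon\sqrt m$, where $\varepsilon$ is the error (Corollary 3.4).

**Locating the Threshold.** For plain Pre-LN, the curse is forced once the variance has larger order than $(\ell/\ln\ell)^2$. This cannot be improved. For instance, with variance $\ell^{1.99}$ the layer Jacobians tend to the identity, yet some networks need almost all their layers (Corollary 3.5).

**Ruling Out Other Forms of Compression.** We construct ReLU networks that store $\Omega(d^2)$ bits for each necessary layer (Theorem 3.2). This lower bound also applies to retraining, distillation and quantization at finite precision.

**Limits of LayerNorm Scaling.** Suppose each layer increases $\sigma_\ell$ by a fixed fraction $\rho$ of its largest possible update. Then Pre-LN has $\Theta(L^{(2-2\rho)/(2-\rho)})$ necessary layers, and LNS has $\Theta(L^{1-\rho})$. At the same $\rho$, no nonincreasing schedule exceeds the Pre-LN exponent (Corollary 4.1).

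## 2 Analysis of the Curse of Depth

**Preliminaries.** A state $x\in\mathbb R^{d\times s}$ has one column per token. We write $|\cdot|$ for the Euclidean norm and $\|x\|$ for the largest column norm. The map $\mathrm{LN}$ scales each nonzero column to unit length and fixes zero columns. This is RMSNorm with all states divided by $\sqrt d$, so the squared norm of a column is its uncentered variance.

A network computes
$$
x_{\ell+1}=x_\ell+a_\ell f_\ell(\mathrm{LN}(x_\ell)),\qquad \ell=1,\dots,L,\tag{1}
$$
and outputs $\mathrm{LN}(x_{L+1})$. Each branch $f_\ell$ may be an attention or feed-forward sub-layer, with normalization gains absorbed into it. The scalar $a_\ell$ carries the size of the branch.

Plain Pre-LN with uniformly bounded weights has $a_\ell=1$, after a change of units in the stream. LNS has $a_\ell=\ell^{-1/2}$. Indeed, if a sub-layer $F$ is 1-Lipschitz on the unit ball and $F(0)=0$, the same holds for $f(u)=\sqrt\ell\,F(u/\sqrt\ell)$.

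### 2.1 Pre-LN Networks with a Variance Floor

**Assumption 2.1 (regular profile).** The numbers $a_1,\dots,a_L$ and $\sigma_1,\dots,\sigma_{L+1}$ are positive, and $h_\ell=a_\ell/\sigma_\ell$ is nonincreasing. For some $\eta\in(0,1/2]$,
$$
h_1\le 1/\eta,\qquad 0\le\sigma_{\ell+1}-\sigma_\ell\le(1-\eta)a_\ell .
$$

An update of size at most $a_\ell$ can increase a norm by at most $a_\ell$. The last condition leaves a margin below that limit. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\eta$.

**Definition 2.2.** A network with an input distribution $\mu$ is *admissible* if:

- each $f_\ell$ is bounded by 1 and is 1-Lipschitz on the unit ball, both in the norm $\|\cdot\|$;
- $\mu$-almost surely, every column of $x_\ell$ has norm at least $\sigma_\ell$, for all $\ell\le L+1$.

A *$k$-layer pruning* applies $k$ updates $x\mapsto x+c_i f_{\ell_i}(\mathrm{LN}(x))$ and then $\mathrm{LN}$. The indices $\ell_i$ and real multipliers $c_i$ are arbitrary. The *error* between two maps $F,F'$ is $(\mathbb E_\mu\|F-F'\|^2)^{1/2}$. The *pruning depth* $D_\varepsilon$ is the least $k$ such that every admissible network has a pruning with at most $k$ layers and error at most $\varepsilon$.

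The weights need not be random or independent. Define
$$
U_m=\frac1{\sigma_{L+1}}\prod_{\ell=m+1}^L(1+h_\ell),\qquad G_m=\sigma_{m+1}U_m,\qquad w_\ell=a_\ell U_\ell .\tag{2}
$$
The *remaining gain* $G_m$ measures how much the layers after $m$ can magnify a small relative perturbation. The *influence* $w_\ell$ measures the update of layer $\ell$ on the scale of the output.

**Lemma 2.3.** We have
$$
\frac{w_\ell}{G_{\ell-1}}=\frac{h_\ell}{1+h_\ell},\qquad \eta w_\ell\le G_{\ell-1}-G_\ell\le w_\ell .\tag{3}
$$
Consequently $G_m$ decreases strictly to $G_L=1$, the influences are nonincreasing, and
$$
G_m-1\le\sum_{\ell>m}w_\ell\le\frac{G_m-1}{\eta},\qquad
\sum_{\ell}\frac{w_\ell}{G_{\ell-1}^2}\le\frac1\eta,\qquad
\sum_{\ell>m}\frac{w_\ell}{\sqrt{G_{\ell-1}}}\le\frac{2\sqrt{G_m}}\eta .\tag{4}
$$

**Theorem 2.4.** Under Assumption 2.1, for all $d$, $s$ and $\varepsilon>0$,
$$
D_\varepsilon\le\min_{0\le m\le L}\Big\{m+C\ln(2s)\,\frac{G_m^2}{\varepsilon^2}\Big\}.
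$$
Moreover, deleting only layer $\ell$ from an admissible network, with no rescaling, causes error at most $6w_\ell/\eta$.

The proofs are in Appendices A.1 and A.2. The pruning keeps the first $m$ layers and samples the others according to their influence. It preserves their order, and the sampling probabilities depend on the network only through the profile.

## 3 Networks That Need Their Layers

Our examples divide the stream into two parts. The first supplies the prescribed variance growth. The second collects small contributions from early layers, which later layers magnify at the largest rate allowed by (2).

### 3.1 Lower Bound for Pruning

**Theorem 3.1.** Under Assumption 2.1, let $d\ge L+1$ and $0<\varepsilon\le\eta/8$. Then
$$
D_\varepsilon\ge\max_{1\le n<L}\Big\{n-C\Big(\frac{\varepsilon n}{G_n-1}\Big)^2\Big\}.
$$
The example has linear branches and a single input, on which the variance is exactly $\sigma_\ell^2$ at every layer.

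The early contributions in this example nearly cancel. Omitting too many of them destroys the cancellation, however the other layers are rescaled, reordered or repeated. The proof is in Appendices A.3 and A.4.

### 3.2 Lower Bound for Arbitrary Compression

Theorem 3.1 will give the sharp constant, but retraining could easily reproduce its example. The next construction excludes retraining at finite precision.

**Theorem 3.2.** There is an absolute constant $d_0$ with the following property. Under Assumption 2.1, suppose that $1\le n<L$, $d\ge\max(n,d_0)$, $0<\varepsilon\le c$, and
$$
G_n\ge1+C\varepsilon\sqrt n .
$$
Then there are at least $2^{nd^2/72}$ networks, admissible for a common $\mu$, whose pairwise errors exceed $2\varepsilon$. Their branches are bias-free two-layer ReLU networks with hidden width at most $3d$ and matrices of operator norm at most 2. Their column norms at layer $\ell$ lie in $[\sigma_\ell,(1+C\varepsilon^2)\sigma_\ell]$.

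No function is within $\varepsilon$ of two of these networks. Any encoding that achieves error $\varepsilon$ on all of them therefore needs $\Omega(nd^2)$ bits. For example, a student architecture with $O(d^2)$ parameters per layer, each of $b$ bits, needs $\Omega(n/b)$ layers. The proof is in Appendix A.5.

**Proposition 3.3.** Under Assumption 2.1, let $s=1$, $\varepsilon\le1$ and $0\le m\le L$. Admissible networks with branches of the form in Theorem 3.2 can be encoded to error $\varepsilon$ in
$$
C\,(m+G_m^2/\varepsilon^2)\big(d^2\ln(2G_0/\varepsilon)+\ln L\big)\quad\text{bits}.
$$

For fixed $\varepsilon$ and $d\ge L$, Theorem 3.2 is thus tight up to a factor $O(\ln 2G_0)$.

### 3.3 The Threshold

**Corollary 3.4.** Under the hypotheses of Theorem 3.1, let $K=K(\eta)$ be a sufficiently large constant and let $N=\max\{n\ge0:G_n\ge1+K\varepsilon\sqrt n\}$. Then
$$
N/2\le D_\varepsilon\le C\ln(2s)\,(N+\varepsilon^{-2}).
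$$

**Corollary 3.5.** Fix infinite sequences satisfying Assumption 2.1 with a common $\eta$. Fix $s$ and $0<\varepsilon\le\eta/8$, and let $d\ge L+1$. Suppose that
$$
\frac{\ell\,a_\ell}{\sigma_\ell\ln\ell}\longrightarrow\kappa\in[0,\infty].
$$
If $0<\kappa<\infty$, suppose also that $a_\ell$ is nonincreasing. Then
$$
\lim_{L\to\infty}D_\varepsilon/L=e^{-1/(2\kappa)},
$$
read as $0$ for $\kappa=0$ and as $1$ for $\kappa=\infty$.

If $0<\kappa<\infty$ and $e^{-1/\kappa}<\theta<1$, then deleting any one layer after $\lceil\theta L\rceil$ causes error $o(1)$, uniformly over admissible networks.

For plain Pre-LN, the profile $\sigma_\ell\sim2\ell/\log_2\ell$ gives a limit of exactly one half. At this profile, asymptotically three quarters of the layers pass a single-layer deletion test in every admissible network. In the worst case, only half can be removed together.

Exponential variance is far more than the curse requires. It is also impossible when $a_\ell$ is bounded, since (1) then lets the norm grow at most linearly. If the branches grow along with the stream, so that $h_\ell$ is constant, then $\kappa=\infty$ and no positive fraction of the layers is forced to be redundant.

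## 4 LayerNorm Scaling

For LNS, Corollary 3.5 places the critical variance at $\ell/(\kappa\ln\ell)^2$. Linear variance lies above this threshold, and the resulting loss of depth is polynomial.

**Corollary 4.1.** Fix $s$, $\rho\in(0,1)$ and $0<\varepsilon\le\min(\rho,1-\rho)/8$, and let $d\ge L+1$. In parts 1 and 2, let $1=a_1\ge a_2\ge\cdots>0$ and
$$
\sigma_\ell=\rho\Big(1+\sum_{i<\ell}a_i\Big).
$$

1. If $a_\ell=\Theta(\ell^{-\alpha})$ with $0\le\alpha<1$, then $D_\varepsilon=\Theta(L^{2\Lambda/(2\Lambda+1)})$, where $\Lambda=(1-\alpha)(1-\rho)/\rho$.
2. Uniformly over all such nonincreasing schedules, $D_\varepsilon=O(L^{(2-2\rho)/(2-\rho)})$.
3. For $a_\ell=\ell^{-1/2}$ and $\sigma_\ell^2=4\rho^2\ell$, we have $D_\varepsilon=\Theta(L^{1-\rho})$.

Table 1 collects the consequences. All corollaries are proved in Appendix A.7.

**Table 1.** Worst-case pruning depth under the hypotheses of Corollaries 3.5 and 4.1.

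| Architecture | Variance floor $\sigma_\ell^2$ | $D_\varepsilon$ |
|---|---|---|
| Pre-LN | $o(\ell^2/\ln^2\ell)$ | $(1-o(1))L$ |
| Pre-LN | $\sim\ell^2/(\kappa\ln\ell)^2$ | $(e^{-1/(2\kappa)}+o(1))L$ |
| Pre-LN | $\rho^2\ell^2$ | $\Theta(L^{(2-2\rho)/(2-\rho)})$ |
| LNS | $o(\ell/\ln^2\ell)$ | $(1-o(1))L$ |
| LNS | $\sim\ell/(\kappa\ln\ell)^2$ | $(e^{-1/(2\kappa)}+o(1))L$ |
| LNS | $4\rho^2\ell$ | $\Theta(L^{1-\rho})$ |

Lemma 4.1 of Sun et al. states that the variance under LNS is at least linear. If such a floor holds for every token, and the sub-layers are uniformly Lipschitz and vanish at zero, then all but a vanishing fraction of the layers can be pruned. This is compatible with the measured benefits of LNS, because changing the schedule can also change the learned weights and the rate $\rho$.

## 5 Related Work

**Variance and Depth.** The closest work is Sun et al. (2025), whose Jacobian product is the model for (2). Muhtar et al. (2026) use the same exponential-variance criterion and study sparsity as a way to reduce variance. Karagodin et al. (2025) interpret normalization as a control on token speed in attention dynamics. Doshi et al. (2023) and Alekseev (2026) derive power laws for Jacobians at initialization. To our knowledge, no earlier work gives matching bounds on the number of removable layers for a prescribed variance profile.

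**Measuring Layer Importance.** Hinostroza et al. (2026) construct a Transformer with one layer that looks irrelevant by cosine similarity but matters for performance. This is the closest precedent for our examples, and the idea that later layers can magnify a small update is not ours. We determine how many layers can matter at once under fixed Lipschitz and variance constraints. Basu et al. (2026) rank layers by measured error propagation, and Kim et al. (2026) discuss the non-additivity of deletions. The effective depth of Gahtan et al. (2026) is a similarity statistic and differs from $D_\varepsilon$.

**Sampling and Capacity.** Our upper bound applies Maurey's sampling method (Pisier, 1981) in the form of stochastic depth (Huang et al., 2016). Hayou and Ayed (2021) choose survival probabilities by sensitivity during training. Chizat (2025) shows that depth acts as width in randomly initialized residual networks, with Monte Carlo error rates. Liu et al. (2026) give evidence of similar averaging in language models. The Hermite expansion argument in Lemma A.3 is standard; see Nguyen et al. (2021).

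## 6 Conclusion

For wide networks with Lipschitz branches and a regular variance floor, the worst-case pruning depth is set by where the remaining gain meets the square root of the layer index. The transition occurs when the branch-to-stream ratio $a_\ell/\sigma_\ell$ has order $(\ln\ell)/\ell$. When the ratio has smaller order, almost all layers are redundant. When it has larger order, variance and Lipschitz bounds alone cannot show that any positive fraction is redundant.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.3

Since $U_{\ell-1}=(1+h_\ell)U_\ell$, we have $G_{\ell-1}=(\sigma_\ell+a_\ell)U_\ell$. Hence
$$
G_{\ell-1}-G_\ell=(\sigma_\ell+a_\ell-\sigma_{\ell+1})U_\ell ,
$$
and (3) follows. The first identity in (3) writes $w_\ell$ as a product of two positive nonincreasing sequences.

The lower bound in (4) follows by telescoping. For every nonnegative nonincreasing function $g$, (3) gives
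$$
\sum_{\ell>m}w_\ell\,g(G_{\ell-1})\le\frac1\eta\int_1^{G_m}g(t)\,dt .
$$
Taking $g(t)=1$, $t^{-2}$ and $t^{-1/2}$ gives the upper bounds. ∎

### A.2 Proof of Theorem 2.4

#### A.2.1 A perturbation bound

A pruned network need not respect the variance floor. Replacing $\sigma_\ell$ by $\sigma_\ell/2$ would change the exponents, so we need an estimate that preserves the product in (2).

**Lemma A.1.** Let $(x_\ell)$ be a trajectory of an admissible network that respects the floor. Suppose that $M_1=0$ and
$$
x'_k=x_1+\sum_{\ell<k}a_\ell f_\ell(\mathrm{LN}(x'_\ell))+M_k\qquad(1\le k\le L+1).
$$
Put $M_k^*=\max_{j\le k}\|M_j\|$ and
$$
Z=\sum_{\ell=1}^LU_\ell(M^*_{\ell+1}-M^*_\ell)
=U_LM^*_{L+1}+\sum_{j=1}^L\frac{w_j}{G_{j-1}}U_{j-1}M_j^* .\tag{5}
$$
Then $\|\mathrm{LN}(x'_{L+1})-\mathrm{LN}(x_{L+1})\|\le6Z/\eta$.

*Proof.* The two expressions in (5) agree by summation by parts and (3).

For vectors $x,x'$ with $|x|\ge\sigma$, set $u=|x-x'|/\sigma$. We claim that
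$$
|\mathrm{LN}(x)-\mathrm{LN}(x')|\le u+u^2 .\tag{6}
$$
For $u\ge1$, the left side is at most 2. For $u<1$, the Euclidean Dunkl–Williams inequality (1964) bounds it by $2|x-x'|/(|x|+|x'|)\le2u/(2-u)\le u+u^2$.

Define
$$
E_k=M_k^*+\sum_{\ell<k}a_\ell\|\mathrm{LN}(x'_\ell)-\mathrm{LN}(x_\ell)\|,\qquad \tilde E_k=U_{k-1}E_k .
$$
Then $\|x'_k-x_k\|\le E_k$ and $E_k/\sigma_k=\tilde E_k/G_{k-1}$. By (6),
$$
E_{k+1}\le E_k(1+h_k+h_kE_k/\sigma_k)+M^*_{k+1}-M^*_k .
$$
Multiplying by $U_k$ and using (3) gives
$$
\tilde E_{k+1}\le\tilde E_k\Big(1+\tilde E_k\frac{w_k}{G_{k-1}^2}\Big)+U_k(M^*_{k+1}-M^*_k),\qquad\tilde E_1=0 .
$$

Suppose $Z\le\eta/3$. If $\tilde E_j\le\eta$ for all $j\le k$, then (4) gives
$$
\tilde E_{k+1}\le Z\exp\Big(\eta\sum_jw_j/G_{j-1}^2\Big)\le3Z\le\eta .
$$
By induction, $\tilde E_{L+1}\le3Z$, and (6) bounds the output error by $6Z$. If instead $Z>\eta/3$, the trivial bound 2 suffices. ∎

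Deleting layer $\ell$ corresponds to $M_k=0$ for $k\le\ell$ and $M_k=-a_\ell f_\ell(\mathrm{LN}(x_\ell))$ for $k>\ell$. Then $Z\le w_\ell$, which proves the second claim of Theorem 2.4.

#### A.2.2 Sampling the layers

Every martingale in $\mathbb R^{d\times s}$ starting at zero satisfies
$$
\mathbb E(M_j^*)^2\le C\ln(2s)\sum_{i<j}\mathbb E\|M_{i+1}-M_i\|^2 .\tag{7}
$$
To see this, recall that martingales starting at zero in $L^q$, $q\ge2$, satisfy $\mathbb E\|M_j\|_q^2\le(q-1)\sum_{i<j}\mathbb E\|M_{i+1}-M_i\|_q^2$ (Pinelis, 1994). The space $\ell_q^s(\ell_2^d)$ embeds isometrically in $L^q$. For $q=2+\ln s$, its norm is within a factor $e$ of $\|\cdot\|$. Doob's inequality now gives (7).

Fix $m$ and a real number $k>0$. Set $p_\ell=1$ for $\ell\le m$, and
$$
p_\ell=\min(1,\,k\eta w_\ell/G_m)\qquad(\ell>m).
$$
Multiply branch $\ell$ by $\xi_\ell$, where the $\xi_\ell$ are independent, equal to $1/p_\ell$ with probability $p_\ell$, and zero otherwise. By (4), at most $k$ layers after $m$ survive in expectation.

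For a fixed input, Lemma A.1 applies with the martingale
$$
M_j=\sum_{i<j}(\xi_i-1)a_if_i(\mathrm{LN}(x'_i)),
$$
which vanishes for $j\le m+1$. Its $i$-th increment has mean square at most
$$
a_i^2(1/p_i-1)\le\frac{G_m}{k\eta}\cdot\frac{a_i}{U_i}.
$$
For $i<j$ we have $\sigma_i+a_i\le2\sigma_j/\eta$. Therefore
$$
\sum_{i<j}\frac{a_i}{U_i}=\sum_{i<j}(\sigma_i+a_i)\Big(\frac1{U_i}-\frac1{U_{i-1}}\Big)\le\frac{2\sigma_j}{\eta U_{j-1}}=\frac{2G_{j-1}}{\eta U_{j-1}^2}.
$$
By (7),
$$
\mathbb E(U_{j-1}M_j^*)^2\le C\ln(2s)\,G_mG_{j-1}/k .
$$
Minkowski's inequality in (5), followed by (4), yields
$$
(\mathbb EZ^2)^{1/2}\le C\sqrt{\frac{\ln(2s)G_m}k}\Big(1+\sum_{j>m}\frac{w_j}{\sqrt{G_{j-1}}}\Big)\le C\,G_m\sqrt{\frac{\ln(2s)}k}.
$$

Integrate over $\mu$, and take $k=C\ln(2s)G_m^2/\varepsilon^2$ so that the expected squared error is at most $\varepsilon^2/3$. By Markov's inequality, with probability at least $1/3$ the error is at most $\varepsilon$ and at most $m+3k$ layers survive. ∎

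### A.3 The Common Construction

Both lower bounds use branches that act on each token separately, and inputs with identical columns. We may therefore take $s=1$. Inputs and branches are zero on unused coordinates.

**Lemma A.2.** Let $1\le n<L$ and $0<\lambda\le\eta^2(G_n-1)/(64n)$. There are intervals $I_1,\dots,I_n$ that partition an initial segment $\{1,\dots,m\}$ in order, with
$$
G_m\ge32n\lambda/\eta .\tag{8}
$$
There are also nonnegative numbers $\pi_\ell,\delta_\ell,t_\ell$, all zero for $\ell>m$, such that
$$
\sum_{\ell\in I_j}\pi_\ell=1,\qquad 2t_\ell\le\delta_\ell\le\eta^2/4,\qquad a_\ell t_\ell V_\ell=\lambda\pi_\ell,\qquad U_\ell/2\le V_\ell\le U_\ell ,
$$
where $V_\ell=\sigma_{L+1}^{-1}\prod_{i>\ell}(1+(1-\delta_i)h_i)$ for $0\le\ell\le L$.

*Proof.* Let $\tau=(G_n-1)/(4n)$, so that $\tau\ge16\lambda/\eta^2$. By (4), $\sum_{\ell>n}w_\ell\ge4n\tau$. Starting at layer 1, close each interval as soon as its total influence $w(I_j)$ reaches $\tau$.

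If $w_n\ge\tau$, the $n$ intervals are singletons. Otherwise fewer than $n$ layers have influence at least $\tau$. These layers come first and leave total influence at least $4n\tau$. Each later interval uses less than $2\tau$. In both cases we obtain $n$ intervals with $\sum_{\ell>m}w_\ell\ge2n\tau$. By (4), $G_m\ge2\eta n\tau$, which gives (8).

For $\ell\in I_j$, set $\pi_\ell=w_\ell/w(I_j)$ and $\delta_\ell=4\lambda/w(I_j)\le\eta^2/4$. Then $\sum_i\delta_iw_i=4n\lambda$, and
$$
1\ge\frac{V_\ell}{U_\ell}=\prod_{i>\ell}\Big(1-\frac{\delta_iw_i}{G_{i-1}}\Big)\ge1-\frac{4n\lambda}{G_m}\ge\frac12 .
$$
Finally, set $t_\ell=\delta_\ell U_\ell/(4V_\ell)$. ∎

Write $j(\ell)$ for the index of the interval containing $\ell$, and set $j(\ell)=n$ for $\ell>m$. Our branches have the form
$$
f_\ell(u,v)=\big(\beta_\ell u,\ (1-\delta_\ell)v+\gamma_\ell\varphi_{j(\ell)}(u)\big),\qquad|\beta_\ell|\le1-\eta/2,\quad0\le\gamma_\ell\le\delta_\ell,\tag{9}
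$$
where each $\varphi_j$ is 1-Lipschitz and vanishes at zero. For the difference between two inputs, convexity of the square gives
$$
|\Delta f_\ell|^2\le(\beta_\ell^2+\delta_\ell)|\Delta u|^2+(1-\delta_\ell)|\Delta v|^2\le|\Delta u|^2+|\Delta v|^2 .
$$
Thus $f_\ell$ is 1-Lipschitz, and it is bounded by 1 on the unit ball.

### A.4 Proof of Theorem 3.1

Fix $n$. Apply Lemma A.2 with $\lambda=\eta^2(G_n-1)/(64n)$, and put $Q=4\varepsilon/\lambda$. It suffices to show that more than $n-Q^2$ layers are needed. We may assume $Q^2\le n$.

**The network.** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and define
$$
b_j=\frac12\Big(e_j-\frac1n\sum_{i=1}^ne_i+\frac Qne_0\Big),\qquad j=1,\dots,n.
$$
Then $|b_j|\le1$ and $\lambda\sum_jb_j=2\varepsilon e_0$. In (9), take $u\in\mathbb R$, $v\in\mathbb R^{n+1}$ and $\varphi_j(u)=ub_j$. This uses $n+2\le d$ coordinates.

We first prescribe the trajectory. Let
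$$
y_\ell=\frac\lambda{V_{\ell-1}}\sum_{i<\ell}\pi_ib_{j(i)},\qquad\text{so that}\qquad y_{\ell+1}=(1+(1-\delta_\ell)h_\ell)y_\ell+a_\ell t_\ell b_{j(\ell)} .
$$
For $\ell\le m$, (8) gives $|y_\ell|/\sigma_\ell\le2n\lambda/G_{\ell-1}\le\eta/16$. For $\ell>m$, we have $y_\ell/\sigma_\ell=2\varepsilon e_0/G_{\ell-1}$. Hence $|y_\ell|\le\eta\sigma_\ell/4$ throughout, and $|y_{\ell+1}-y_\ell|\le\eta a_\ell/2$. Set
$$
r_\ell=\sqrt{\sigma_\ell^2-|y_\ell|^2},\qquad\beta_\ell=\frac{(r_{\ell+1}-r_\ell)\sigma_\ell}{a_\ell r_\ell},\qquad\gamma_\ell=\frac{t_\ell\sigma_\ell}{r_\ell}\le\delta_\ell .
$$

On the convex cone $|y|\le\eta\sigma/4$, the function $r=\sqrt{\sigma^2-|y|^2}$ satisfies $\partial_\sigma r=\sigma/r\le(1-\eta^2/16)^{-1/2}$ and $|\nabla_yr|\le(\eta/4)\sigma/r$. Therefore
$$
|\beta_\ell|\le\frac{1-\eta+\eta^2/8}{1-\eta^2/16}\le1-\frac\eta2 .
$$
Substitution in (1) shows that the input $(\sigma_1,0)$ has trajectory $x_\ell=(r_\ell,y_\ell)$, whose norm is exactly $\sigma_\ell$. The network is admissible for the point mass at this input. The second part of its output is $2\varepsilon e_0$.

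**The obstruction.** Consider a pruning with at most $n-Q^2$ layers. Let $J$ index the intervals from which it uses no layer, so that $|J|\ge Q^2>0$. Define
$$
\psi=\sum_{j\in J}e_j+\frac{|J|}Qe_0 .
$$
For $i\notin J$, we have $2\langle\psi,b_i\rangle=-|J|/n+|J|/n=0$. Thus $\mathrm{LN}$ and every retained branch map the hyperplane $\{(u,v):\langle\psi,v\rangle=0\}$ into itself. The input lies in this hyperplane, so the pruned output does too.

The distance from the original output to the hyperplane is
$$
\frac{2\varepsilon|J|/Q}{\sqrt{|J|+|J|^2/Q^2}}=\frac{2\varepsilon}{\sqrt{1+Q^2/|J|}}\ge\sqrt2\,\varepsilon>\varepsilon .\qquad∎
$$

### A.5 Proof of Theorem 3.2

#### A.5.1 A large family of ReLU sums

Let $d'=\lfloor d/2\rfloor$, so that $n\le d\le3d'$. Let $z$ be uniform on the unit sphere of $\mathbb R^{d'}$.

**Lemma A.3.** There is an absolute constant $c_0>0$ such that, for all sufficiently large $d$, there are at least $2^{nd^2/72}$ tuples $(\varphi_1,\dots,\varphi_n)$ with the following properties.

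1. Each $\varphi_j(u)=A_j\mathrm{ReLU}(W_ju)$, where $A_j,W_j\in\mathbb R^{d'\times d'}$, $W_j$ is orthogonal, and $\|A_j\|_{\rm op}\le1$.
2. For all $k\le n$ and $|u|\le1$, we have $|\sum_{j\le k}\varphi_j(u)|\le\sqrt n$.
3. For distinct tuples, the sums $\sum_j\varphi_j(z)$ are at $L^2$ distance at least $4c_0\sqrt n$.

*Proof.* Choose the $W_j$ independently from Haar measure, and list their rows as $v_1,\dots,v_{nd'}$. Distinct rows of one matrix are orthogonal. Rows of different matrices satisfy $\Pr(|\langle v,v'\rangle|>t)\le2e^{-d't^2/2}$. By a union bound, we can fix the $W_j$ so that $|\langle v_i,v_{i'}\rangle|\le d'^{-2/5}$ whenever $i\ne i'$.

Let $H_k$ be the coefficients of ReLU in the orthonormal Hermite basis. By homogeneity, we may compute the feature Gram matrix with a Gaussian vector of covariance $I/d'$ in place of $z$. This gives
$$
\Sigma_{ii'}:=\mathbb E\big[\mathrm{ReLU}(\langle v_i,z\rangle)\,\mathrm{ReLU}(\langle v_{i'},z\rangle)\big]=\frac1{d'}\sum_{k\ge0}H_k^2\langle v_i,v_{i'}\rangle^k .
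$$
Each term is a positive semidefinite matrix, by the Schur product theorem. Gaussian integration by parts gives $H_6^2=1/(160\pi)$. The matrix $(\langle v_i,v_{i'}\rangle^6)$ has unit diagonal and off-diagonal row sums at most $3d'^{\,2-12/5}\le1/2$. Hence
$$
\Sigma\succeq\frac{H_6^2}{2d'}I .\tag{10}
$$

Next let $S=[S_1,\dots,S_n]$ have $P=nd'^2$ independent uniform entries $\pm d'^{-1/2}$. For fixed $k$, consider the process
$$
(u,v)\mapsto\Big\langle v,\sum_{j\le k}S_j\mathrm{ReLU}(W_ju)\Big\rangle
$$
on the product of two unit balls. Its increments have subgaussian norm $O(\sqrt{n/d'})\,(|\Delta u|+|\Delta v|)$. The entropy integral of the index set is $O(\sqrt{d'})$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore bounds the supremum by $C_0\sqrt n$ with probability at least $1-2e^{-d'}$, for an absolute constant $C_0$. With the same probability, $\|S_j\|_{\rm op}\le C_0$ (ibid., Theorem 4.4.5).

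At least half of the $2^P$ sign patterns satisfy all $2n$ bounds. For each such pattern, $A_j=S_j/C_0$ gives properties 1 and 2.

By Hoeffding's inequality, a Hamming ball of radius $P/4$ contains at most $2^Pe^{-P/8}$ patterns. We can thus greedily select at least $\frac12e^{P/8}\ge2^{nd^2/72}$ good patterns at pairwise distance greater than $P/4$. Any two of them satisfy $\|S-S'\|_F^2\ge nd'$. By (10), the squared $L^2$ distance between their sums is
$$
C_0^{-2}\operatorname{tr}\big((S-S')\Sigma(S-S')^\top\big)\ge\frac{H_6^2\,n}{2C_0^2}.\qquad∎
$$

#### A.5.2 Computing the sums with the prescribed variance

Set $R=5\varepsilon/c_0$. Since $\varepsilon\le c$, we may assume $R\le\min(\eta/2,c_0/8)$. Apply Lemma A.2 with $\lambda=R/(4\sqrt n)$. Its hypothesis becomes $G_n-1\ge16R\sqrt n/\eta^2$, which holds by assumption.

Let $R_\ell=R/G_{\ell-1}$. This sequence is nondecreasing and bounded by $R$. For a tuple from Lemma A.3, use the branches (9) with $u,v\in\mathbb R^{d'}$ and
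$$
\gamma_\ell=t_\ell,\qquad\beta_\ell=\sqrt{1+R_\ell^2}\;\frac{\sigma_{\ell+1}-\sigma_\ell}{a_\ell}\le1-\frac\eta2 .
$$
The identity $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ realizes each branch with at most $3d$ hidden units and matrices of operator norm at most $\sqrt3$.

Let $\mu$ be the law of $(\sigma_1z,0)$. The state has the form $x_\ell=(r_\ell z,y_\ell)$ with $r_\ell>0$. Define
$$
Y_\ell=V_{\ell-1}y_\ell,\qquad Y_\ell^\circ=\lambda\sum_{i<\ell}\pi_i\varphi_{j(i)}(z).
$$
The last sum is a convex combination of two consecutive partial sums of the $\varphi_j(z)$. Thus $|Y^\circ_\ell|\le\lambda\sqrt n=R/4$.

We prove by induction that
$$
\sigma_\ell\le r_\ell\le\sigma_\ell\sqrt{1+R_\ell^2},\qquad|Y_\ell-Y_\ell^\circ|\le R^2 .\tag{11}
$$
Both statements hold for $\ell=1$. Suppose they hold through index $\ell$. Then $|Y_\ell|\le R/2$, so $|y_\ell|\le R/U_{\ell-1}=R_\ell\sigma_\ell$. Writing $\chi_\ell=r_\ell/|x_\ell|$, we obtain
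$$
(1+R_\ell^2)^{-1/2}\le\chi_\ell\le1,\qquad\sigma_\ell\le|x_\ell|\le(1+R_\ell^2)\sigma_\ell .\tag{12}
$$
The increment $r_{\ell+1}-r_\ell=a_\ell\beta_\ell\chi_\ell$ therefore lies between $\sigma_{\ell+1}-\sigma_\ell$ and $\sqrt{1+R_\ell^2}\,(\sigma_{\ell+1}-\sigma_\ell)$. Since $R_\ell\le R_{\ell+1}$, the first statement of (11) holds at $\ell+1$.

For the second statement, positive homogeneity of $\varphi_j$ gives
$$
Y_{\ell+1}=\omega_\ell Y_\ell+\lambda\pi_\ell\chi_\ell\varphi_{j(\ell)}(z),\qquad\omega_\ell=\frac{1+(1-\delta_\ell)a_\ell/|x_\ell|}{1+(1-\delta_\ell)h_\ell}.
$$
By (12) and (3),
$$
0\le1-\omega_\ell\le R_\ell^2\frac{h_\ell}{1+h_\ell}\le R^2\frac{w_\ell}{G_{\ell-1}^2},\qquad0\le1-\chi_\ell\le R_\ell^2 .
$$
Subtracting the recursion for $Y^\circ$ gives
$$
|Y_{\ell+1}-Y^\circ_{\ell+1}|\le|Y_\ell-Y^\circ_\ell|+(1-\omega_\ell)R/4+\lambda\pi_\ell R_\ell^2 .
$$
The same inequality holds at all earlier indices. Whenever $\pi_i\ne0$, we have $R_i^2\le R^2/G_m$. Summing, and using (4) and (8), we get
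$$
|Y_{\ell+1}-Y^\circ_{\ell+1}|\le\frac{R^3}{4\eta}+\frac{n\lambda R^2}{G_m}\le\frac{R^2}8+\frac{\eta R^2}{32}\le R^2 .
$$
This closes the induction. Admissibility and the stated norm bounds follow from (12).

The second part of the output is $Y_{L+1}\sigma_{L+1}/|x_{L+1}|$. By (11) and (12), it lies within $2R^2$ of $\lambda\sum_j\varphi_j(z)$. Networks built from distinct tuples therefore have error at least
$$
4c_0\lambda\sqrt n-4R^2=c_0R-4R^2\ge c_0R/2>2\varepsilon .\qquad∎
$$

### A.6 Proof of Proposition 3.3

Let $0<\nu\le1$. Round each matrix to a fixed $\nu/4$-net of the operator-norm ball of radius 2. By volume comparison, this net can be chosen with at most $(1+16/\nu)^{3d^2}$ points. The rounded branch $\hat f_\ell$ is within $\nu$ of $f_\ell$ on the unit ball.

Apply the sampling of Appendix A.2.2 to the rounded branches. Relative to the original network, the perturbation in Lemma A.1 is
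$$
M_j=\sum_{i<j}(\xi_i-1)a_i\hat f_i(\mathrm{LN}(x'_i))+\sum_{i<j}a_i(\hat f_i-f_i)(\mathrm{LN}(x'_i)).
$$
The first sum is a martingale whose increments obey the earlier bounds up to a factor of 2. The second has norm at most $\nu\sum_{i<j}a_i$. The coefficients in the second expression of (5) are nonnegative, so the second sum adds at most $\nu\sum_iw_i\le\nu G_0/\eta$ to $Z$.

Taking $\nu=c\varepsilon/G_0$ and $k=CG_m^2/\varepsilon^2$ gives error at most $\varepsilon$ with at most $m+3k$ layers. The multipliers are fixed by the profile, $m$ and $\varepsilon$. It therefore suffices to record an index and two net points for each retained layer. ∎

### A.7 Proofs of the Corollaries

**Corollary 3.4.** We have $N<L$ because $G_L=1$. If $N\ge1$, Theorem 3.1 with $n=N$ gives $D_\varepsilon\ge(1-C/K^2)N\ge N/2$. For the upper bound, use Theorem 2.4 with $m=N+1$, where $G_m^2\le2+2K^2\varepsilon^2m$. ∎

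**Corollary 3.5.** Fix $\theta\in(0,1)$ and let $m=\lceil\theta L\rceil$. We claim that
$$
\frac{\ln G_m}{\ln L}\longrightarrow\kappa\ln(1/\theta).\tag{13}
$$
By definition, $\ln G_m=\sum_{\ell>m}\ln(1+h_\ell)-\ln(\sigma_{L+1}/\sigma_{m+1})$. There are three cases.

- If $0<\kappa<\infty$, then $h_\ell\sim\kappa(\ln\ell)/\ell$, and the sum is $(\kappa\ln(1/\theta)+o(1))\ln L$. Since $a_\ell$ is nonincreasing, $1\le\sigma_{L+1}/\sigma_{m+1}\le h_{m+1}/h_{L+1}=O(1)$.
- If $\kappa=0$, then $0\le\ln G_m\le\sum_{\ell>m}h_\ell=o(\ln L)$.
- If $\kappa=\infty$, then (3) gives $\ln(G_{\ell-1}/G_\ell)\ge\eta h_\ell/(1+h_\ell)\ge\eta^2h_\ell/2$. Summing over $\ell>m$ shows that $\ln G_m/\ln L\to\infty$.

This proves (13). If $\kappa\ln(1/\theta)<1/2$, Theorem 2.4 gives $D_\varepsilon\le\theta L+o(L)$. If $\kappa\ln(1/\theta)>1/2$, Theorem 3.1 gives $D_\varepsilon\ge\theta L-o(L)$. These two bounds determine the limit.

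For the last claim, every $\ell>m$ satisfies $w_\ell\le h_{m+1}G_m=L^{\kappa\ln(1/\theta)-1+o(1)}$. This tends to zero when $\theta>e^{-1/\kappa}$, and Theorem 2.4 applies. ∎

**Corollary 4.1.** Assumption 2.1 holds with $\eta=\min(\rho,1-\rho)$. In parts 1 and 2, we have $\sigma_{\ell+1}=(1+\rho h_\ell)\sigma_\ell$ and $h_\ell\le1/(\rho\ell)$. Since $\ln(1+h)=\rho^{-1}\ln(1+\rho h)+O(h^2)$ and $\sum_\ell h_\ell^2\le2/\rho^2$,
$$
G_m=\Theta\big((\sigma_{L+1}/\sigma_{m+1})^{(1-\rho)/\rho}\big),
$$
with constants depending only on $\rho$.

In part 1, $\sigma_\ell=\Theta(\ell^{1-\alpha})$, so $G_m=\Theta((L/m)^\Lambda)$. Theorem 2.4 with $m=\lceil L^{2\Lambda/(2\Lambda+1)}\rceil$ gives the upper bound. For a sufficiently small constant $c'$ and large $L$, the index $n=\lfloor c'L^{2\Lambda/(2\Lambda+1)}\rfloor$ satisfies $G_n\ge1+K\varepsilon\sqrt n$. Corollary 3.4 then gives the lower bound.

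In part 2, $\sigma_\ell/\ell$ is the running average of a nonincreasing sequence, so it is nonincreasing. Hence $G_m=O((L/m)^{(1-\rho)/\rho})$, and the upper bound for $\alpha=0$ applies.

In part 3, $h_\ell=1/(2\rho\ell)$. Thus $G_m=\Theta((L/m)^\Lambda)$ with $\Lambda=(1-\rho)/(2\rho)$, and the argument for part 1 gives the exponent $1-\rho$. ∎

## Appendix B: Limitations

**Worst-Case Scope.** The results determine what variance and Lipschitz bounds imply. They do not show that training finds the networks of Section 3, and a particular trained model may be much more compressible.

**Constants.** Global Lipschitz bounds for trained sub-layers can be large, and the floor must hold for every token. The upper bound may therefore be uninformative at current model depths. We report no experiments.

**Architectures and Precision.** The upper bound allows attention. The lower bounds use token-wise branches at every layer and assume a width at least about the number of layers being counted. The constant $e^{-1/(2\kappa)}$ concerns pruning with scalar rescaling. For retrained models we prove a bound on bits, which does not constrain students with weights of unlimited precision.
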